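\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nr}{\mathcal{B}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\title{Recentered Subposteriors of Nearly Linear Size for Gaussian Regression with an Arbitrary Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Parallel MCMC methods that rescale and recenter subposteriors are usually justified by asymptotic normality of the posterior. We show that a form of recentering works without normality or log-concavity. The model is linear regression with Gaussian noise of known variance, any number of covariates and any prior with a finite second moment, and the true parameter is drawn from the prior. Let $D\ge1$ bound the slope of the Bayes prediction risk between the actual noise variance and any other. After logarithmically many passes over the data, a machine holding a Gaussian sketch with $D\varepsilon^{-6}$ rows, up to logarithmic factors, produces a draw whose law is within $\varepsilon$ of the full posterior in expected total variation. For most noise levels, $D$ is at most of the order of the information in the data. For priors on $s$-sparse vectors in $\R^p$ it is then $O(s\log p)$. If the design is Gaussian, the sketches can be built from ordinary subsets of the data. Computations with the subposteriors are assumed exact. The proof rests on a sub-Gaussian bound, valid for arbitrary priors, for the inner product of two typical posterior draws.
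\end{abstract}

\section{Introduction}
Divide-and-conquer MCMC replaces one posterior based on $N$ observations by $K$ subposteriors based on $M\ll N$ observations each \cite{Scott,Neiswanger}. Wu and Robert \cite{WR} raise each subset likelihood to the power $N/M$, move the subposteriors to a common center and average them. Their idea is that the location of a posterior requires all the data, while its shape can be learned from a small part. They suggest improving the center by a few Newton--Raphson steps, and they expect the method to work in nonparametric models. Their analysis compares Gaussian limits in fixed dimension, as does that of \cite{PIE}. The refinement \cite{SwISS} is exact for Gaussian subposteriors. But MCMC is most needed when the posterior is far from Gaussian, as it can be under sparsity priors and hierarchical priors.

Related work leaves this case open. A local likelihood is corrected by the global gradient in \cite{DANE,JLY}, and \cite{JLY} applies the correction to regular parametric posteriors. The iterative Hessian sketch \cite{PW} is the closest algorithm to ours. It solves least squares problems over convex sets in logarithmically many rounds, with sketches whose size is the statistical dimension. Bayesian regression on a sketch is studied in \cite{Geppert}, with more rows than covariates, and in \cite{GS}, which concerns contraction rates. Distributed nonparametric methods are compared in \cite{SvZ} through their rates and coverage. High-accuracy sampling from stochastic gradients \cite{CCDR} assumes log-concavity or an isoperimetric inequality.

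This article proves a version of the idea of \cite{WR} for Gaussian regression, with data generated by the Bayesian model. It goes beyond the work above in three ways. First, the prior is arbitrary apart from a second moment, so it may be discrete, multimodal or hierarchical. Second, the whole joint law of a draw is recovered in total variation. Third, the number of rows per machine is nearly linear in an effective dimension, and the center is found from subposterior means in logarithmically many rounds. We know of no earlier result with these three properties. For a general design the machines hold Gaussian sketches rather than subsets, and the effective dimension can be large at a small set of noise levels.

Section 2 gives the algorithm and the theorem. Section 3 bounds the effective dimension in three examples, Section 4 concludes, and the Appendix contains the proofs.

\section{Recentering Subposteriors under an Arbitrary Prior}
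We observe $y=X\theta_0+\sigma z$, where $X$ is an $N\times p$ matrix and $z\sim\mathcal N(0,I_N)$. The prior is $\pi$, the posterior is $\pi(\cdot|y)$, and $|\cdot|$ is the Euclidean norm. To describe the algorithm, divide $X$ and $y$ by $\sigma$, so that $\sigma=1$.

A \emph{sketch} is an $M\times p$ matrix $S=GX$, where $G$ has independent standard normal entries. It takes the place of a subset of size $M$. We also use noisier copies of the responses. For $0\le t\le1$, let $Y_t$ be $ty$ plus an independent standard Brownian bridge in $\R^N$. Each coordinate can be simulated where the response is stored. The log-likelihood of $Y_t$ is
\[
\ell_t(\theta)=Y_t\cdot X\theta-\tfrac t2|X\theta|^2
=\ell_t(m)+\nabla\ell_t(m)\cdot(\theta-m)-\tfrac t2|X(\theta-m)|^2
\]
for any center $m$. Only the last term has to be estimated from the sketch.

For $\omega$ uniform on the unit sphere of $\R^M$, put
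\[
\Omega(r)=\E\cos(r\omega_1),\qquad \Omega^+(r)=\Omega(r)\mathbf 1\{r\le M/4\}.
\]
Then $\Omega(|Su|)$ is an unbiased estimator of $\exp(-|Xu|^2/2)$. Estimators of this kind go back to \cite{Finney}. To first order $\Omega(r)$ equals $\exp(-r^2/2M)$, which corresponds to the power $N/M$ in \cite{WR}. Given $(S,t,m)$ and a number $c$, define
\[
w(\theta)=e^{c+\nabla\ell_t(m)\cdot(\theta-m)}\,\Omega^+\big(\sqrt t\,|S(\theta-m)|\big),\qquad
\rho(\theta)=\frac1{1+e^{-\alpha M}w(\theta)},
\]
with $\alpha=10^{-7}$. The \emph{recentered subposterior} is
\begin{equation}\label{sub}
\hat\pi[S,t,m,c](d\theta)\ \propto\ \rho(\theta)w(\theta)\,\pi(d\theta).
\end{equation}
If the right side vanishes, we take the point mass at $m$. The factor $\rho$ caps the estimated likelihood, so that directions missed by the sketch cannot dominate.

\medskip
\begin{algorithm}[H]
\caption{Average of iteratively recentered subposteriors}
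\SetKwInOut{Input}{Input}
\Input{Integers $J\ge1$ and $H\ge0$; pilot sketches $S_{-J},\dots,S_{H-1}$; one sketch $S_i'$ for each of $K$ machines.}
Set $m_{-J}=0$, $c_{-J}=0$ and $s_k=2^k/(1+2^k)$\;
\For{$k=-J$ \KwTo $H-1$}{
Draw $t_k$ uniformly from $[s_k,s_{k+1}]$ and compute $\nabla\ell_{t_k}(m_k)$\;
$m_{k+1}=m_k+\int\rho(\theta)(\theta-m_k)\,\hat\pi[S_k,t_k,m_k,c_k](d\theta)$\;
$c_{k+1}=c_k+\ell_{t_k}(m_{k+1})-\ell_{t_k}(m_k)$\;
}
Broadcast $m_H$, $c_H$ and $\nabla\ell_1(m_H)$\;
\For{$i=1$ \KwTo $K$ (in parallel)}{Draw $\theta_i$ from $\pi_i=\hat\pi[S_i',1,m_H,c_H]$\;}
\KwResult{The draws $\theta_1,\dots,\theta_K$ and the average $\frac1K\sum_i\pi_i$.}
\end{algorithm}
\medskip

We state the assumptions in the original units. The Bayes prediction risk at noise variance $v$ is
\[
R(v)=\E\big|X\theta_0-\E[X\theta_0\mid X\theta_0+\sqrt v\,z]\big|^2,\qquad \theta_0\sim\pi .
\]
It is nondecreasing, and $R(0)=0$.

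\head{Assumption 1} The design $X$ is fixed, $\sigma$ is known, and $\theta_0\sim\pi$ is independent of $z$. The prior has a finite second moment, and $V\ge2$ satisfies $\E|X\theta_0|^2\le V\sigma^2$.

\head{Assumption 2} The number $D\ge1$ satisfies $|R(v)-R(\sigma^2)|\le D\,|v-\sigma^2|$ for all $v\ge0$.

\head{Assumption 3} The sketches are independent of each other and of all other variables. The integrals and draws in Algorithm 1 are exact.

\medskip\noindent We call $D$ the effective dimension, because least squares in dimension $d$ has risk $dv$.

\head{Theorem 1} \emph{There is an absolute constant $C$ with the following property. Suppose that Assumptions 1--3 hold, let $0<\varepsilon\le1/2$, and choose}
\[
H=\lceil\log_4D\rceil,\qquad J\ge C\log(DV/\varepsilon),\qquad M\ge C\,D\,J^4\varepsilon^{-6}.
\]
\emph{Let $\mathcal C$ be the $\sigma$-field generated by $y$ and the variables used in the first loop of Algorithm 1. Then for each $i$,}
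\begin{equation}\label{main}
\E\,\sup_{A}\ \E\Big[\,\big|\pi_i(A)-\pi(A|y)\big|\ \Big|\ \mathcal C\Big]\le\varepsilon,
\end{equation}
\emph{where $A$ ranges over the Borel subsets of $\R^p$. The same bound holds for $\frac1K\sum_i\pi_i$. Given $\mathcal C$, the draws $\theta_1,\dots,\theta_K$ are independent with a common law $\bar\pi$, and}
\[
\E\,\big|\bar\pi-\pi(\cdot|y)\big|_{TV}\le\varepsilon .
\]

The slope of $R$ can be large near a phase transition of the posterior. The next statement shows that this affects few noise levels.

\head{Corollary 1} \emph{Suppose that $R(v)\le dv$ for all $v\ge v_0>0$, where $d\ge1$, and let $0<\delta<1$. Then Assumption 2 holds with $D=8d/\delta$ for all $\sigma^2\in[v_0,2v_0]$ outside a set of Lebesgue measure at most $\delta v_0$. One can always take $d=\max(1,2\mathcal I)$, where $\mathcal I$ is the mutual information between $\theta_0$ and the data at noise variance $v_0$.}

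\medskip
For a Gaussian design, a machine can build its sketch from its own rows.

\head{Corollary 2} \emph{Let the rows of $X$ be i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $(\theta_0,z)$, with $\Sigma$ unknown. Suppose that each machine stores the same $(J+H)M$ pilot rows and $M$ other rows, chosen independently of the data. Then each machine can form the pilot sketches and its own sketch from these rows, in such a way that \eqref{main} holds conditionally on $X^TX$ whenever $V$ and $D$ satisfy Assumptions 1 and 2 for that value of $X^TX$. The bound also holds for the average. Here $\mathcal C$ is generated by $X^TX$, $X^Ty$, the pairs $(t_k,X^TY_{t_k})$ and the pilot sketches. Independence between machines is not asserted.}

\head{Remark 1} The event $A$ in \eqref{main} may depend on $\mathcal C$ and may involve all coordinates of $\theta$. It can be a credible set or a collection of models. It may not depend on the machine's own sketch. The total variation bound concerns the law of a draw, averaged over that sketch.

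\head{Remark 2} The linear dependence on $D$ cannot be improved for subposteriors like \eqref{sub}, whose density with respect to the prior depends on $M+1$ linear forms. Take $\pi=\mathcal N(0,I_d)$ and $X^TX=9\sigma^2I_d$, so that $D=d$ is valid by Example 3 below. The posterior has covariance $I_d/10$. As $d\to\infty$, it gives mass tending to one to the ball of squared radius $d/4$ around its mean. If $M+1\le d/2$, the subposterior remains standard normal on a subspace of dimension at least $d/2$. It gives this ball mass tending to zero, whatever the center and the sketch.

\head{Remark 3} The center is computed once, from $J+H+1$ gradients and $O(J+H)$ values of the full log-likelihood. Each of these requires at most $p$ numbers from every machine that stores data. Evaluating $w$ then costs $O(Mp)$ operations instead of $O(Np)$. For a non-Gaussian design, forming the sketches is an additional cost. We have not optimized the constants or the powers of $J$ and $\varepsilon$.

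\section{Examples}
\head{Example 1} (Sparse priors) Let $X$ be any design. Suppose that the prior expected number of nonzero coordinates is at most $s$, where $s\ge1$. This covers spike-and-slab priors with dependent inclusion indicators and any slab of finite variance. Penalized least squares over all supports has risk at most $Cv(1+|\theta|_0)\log(ep)$ at every $\theta$ \cite{BM}. Hence Corollary 1 applies with $d=Cs\log(ep)$. At most noise levels, sketches of size nearly linear in $s$ recover the joint posterior of the support and the coefficients. No condition on the signal strength or on correlations between covariates is needed.

\head{Example 2} (Nonparametric regression) Let $X\theta$ list the values of a function at $N$ points of $[0,1]^q$, where $\theta$ holds its coefficients in a finite dictionary of any size. Let the prior satisfy Assumption 1 and be supported on the unit H\"older ball of order $\gamma$. A piecewise polynomial fit on cubes of side $h$ has risk at most $C(vh^{-q}+Nh^{2\gamma})$, with $C=C(q,\gamma)$. Optimizing $h$ shows that Corollary 1 applies with
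\[
d=C\big(1+(N/v_0)^{q/(2\gamma+q)}\big).
\]

\head{Example 3} (Log-concave priors) Here there are no exceptional noise levels. If $\Sigma_v$ is the posterior covariance of $X\theta$, then $R'(v)=v^{-2}\E\operatorname{tr}\Sigma_v^2$ \cite{PP}. The Brascamp--Lieb inequality gives $\Sigma_v\preceq vI$, so $R'(v)\le R(v)/v$ and $R(v)/v$ is nonincreasing. Assumption 2 therefore holds with $D=\max(1,R(\sigma^2)/\sigma^2)$. For a Gaussian prior, $R(\sigma^2)/\sigma^2$ is the usual effective number of parameters.

\section{Conclusion}
In Gaussian regression with data drawn from the Bayesian model, a center, a gradient and a sketch of size nearly linear in the effective dimension suffice to draw from the posterior. The only condition on the prior is a finite second moment, and the center can be found by iterating subposterior means. The result bounds the data and communication that each machine needs. It does not bound the mixing time of the local chains. We leave open the cases of non-Gaussian likelihoods and of ordinary subsets of a non-Gaussian design.

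\section{Appendix}
The proof has three main steps. Lemmas 1 and 2 show that two typical posterior draws are nearly orthogonal around the posterior mean. Lemma 3 turns this into a lower bound on the normalizing constant of a subposterior. Lemma 4 shows that such a lower bound forces the subposterior mean to be close to the true mean at most times $t$.

Variance bounds for the inner product of two draws, at typical noise levels, are known in high-dimensional inference \cite{KM,Barbier}. We need Gaussian tails instead. The second moment calculation is modeled on the high-temperature theory of spin glasses \cite{TalBook}. Lemma 4 is a pathwise relative of the mismatched estimation formula of \cite{Verdu}, and the posteriors given $Y_t$ form a stochastic localization \cite{Eldan}.

We take $\sigma=1$. The letters $C$ and $c$ denote positive absolute constants. We use the following known facts.
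\begin{itemize}
\item[(F1)] If $\E|x|^2<\infty$, the mutual information between $x$ and $\sqrt\tau x+z$ is $\frac12\int_0^\tau\E|x-\E[x|\sqrt s x+z]|^2ds$ \cite{GSV}.
\item[(F2)] Any $U\sim P$ can be coupled with a standard normal $z$ so that $\E|U-z|^2\le2KL(P|\mathcal N(0,I))$ \cite{Tal96}.
\item[(F3)] If $\mu$ has a finite second moment and $t>0$, there are $\varphi,\psi\in L^1(\mu)$ such that $e^{t\,x\cdot x'-\varphi(x)-\psi(x')}\mu(dx)\mu(dx')$ has both marginals equal to $\mu$. These come from the Schr\"odinger potentials for the cost $t|x-x'|^2/2$ \cite{Csiszar,NW}.
\item[(F4)] Let $G,G'$ be jointly Gaussian standard normal vectors with cross-covariance $I/2$, and let $u\ge0$. Then $\E\big[1/\E(u(G')|G)\big]\le(\E\sqrt{u(G')})^{-2}$. This is reverse hypercontractivity \cite{Borell}.
\item[(F5)] For $M\ge4$, $\Omega(r)=\prod_i(1-r^2/j_i^2)$, where the $j_i>M/2-1$ are the positive zeros of the Bessel function of order $M/2-1$, and $\sum_ij_i^{-2}=1/(2M)$ \cite{Watson}. Hence $0<\Omega(r)\le e^{-r^2/2M}$ on $[0,M/4]$.
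\end{itemize}

\subsection*{The inner product of two draws}
For a law $\nu$ with a finite second moment, let $P_\nu^\tau$ be the law of $U=\sqrt\tau x+z$ with $x\sim\nu$. Its density with respect to $\mathcal N(0,I)$ is $p_\nu(u)=\int e^{\sqrt\tau u\cdot x-\tau|x|^2/2}d\nu$. By (F1),
\begin{equation}\label{Phi}
\Phi_\nu(\tau):=KL(P_\nu^\tau|\mathcal N(0,I))=\frac12\int_0^\tau\E\big|\E[x|\sqrt s x+z]\big|^2ds .
\end{equation}
The integrand is nondecreasing, so $\frac\tau2\E|\E[x|U]|^2\le\Phi_\nu(2\tau)$.

\head{Lemma 1} \emph{Let $\mu$ have mean zero and a finite second moment. For each $t>0$ there is a function $h_t\ge0$ such that}
\[
\int h_t\,d\mu\le2\Phi_\mu(4t),\qquad\iint e^{t\,x\cdot x'-h_t(x)-h_t(x')}\,d\mu\,d\mu\le1 .
\]

\head{Proof} Let $\nu$ be as above and let $g$ be $\nu$-integrable. Couple $U\sim P_\nu^\tau$ with a standard normal $z'$ as in (F2). Jensen's inequality under the conditional law of $x$ given $U$ yields
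\[
\log\int e^{g(x)+\sqrt\tau z'\cdot x-\tau|x|^2/2}d\nu\ \ge\ \log p_\nu(U)+\E[g(x)|U]+\sqrt\tau\,(z'-U)\cdot\E[x|U].
\]
The first term on the right has mean $\Phi_\nu(\tau)$. The last has mean at least
\[
-\tfrac12\E|z'-U|^2-\tfrac\tau2\E|\E[x|U]|^2\ge-\Phi_\nu(\tau)-\Phi_\nu(2\tau).
\]
Therefore
\begin{equation}\label{null}
\E\log\int e^{g(x)+\sqrt\tau z\cdot x-\tau|x|^2/2}d\nu\ \ge\ \int g\,d\nu-\Phi_\nu(2\tau).
\end{equation}

Let $\varphi,\psi$ be as in (F3). Let $(x,x')$ follow the resulting coupling, and write $q(x,x')$ for its density with respect to $\mu\otimes\mu$. Put $\lambda=\int(\varphi+\psi)d\mu$. The mutual information of the pair is $i=t\,\E[x\cdot x']-\lambda$.

For fixed $x$, apply \eqref{null} with $\tau=2t$, $\nu_x=q(x,\cdot)\mu$ and $g(x')=\tau x\cdot x'-\log q(x,x')$. The integral on the left is $p_\mu(\sqrt\tau x+z)$. Averaging over $x\sim\mu$ gives
\[
\Phi_\mu(2t)\ge2t\,\E[x\cdot x']-i-\E\,\Phi_{\nu_x}(4t).
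\]
The laws $\nu_x$ average to $\mu$. Hence, by the data processing inequality,
\[
\E\,\Phi_{\nu_x}(4t)=\Phi_\mu(4t)+\E\,KL(P_{\nu_x}^{4t}|P_\mu^{4t})\le\Phi_\mu(4t)+i .
\]
The last two displays give $2\lambda\le\Phi_\mu(2t)+\Phi_\mu(4t)$, so $\lambda\le\Phi_\mu(4t)$.

Since $\int q(x,x')\mu(dx')=1$ and $\mu$ is centered, Jensen's inequality gives $\varphi+\int\psi\,d\mu\ge0$ almost everywhere. Likewise $\psi+\int\varphi\,d\mu\ge0$. Both functions have mean $\lambda$, so $\lambda\ge0$. Let $h_t$ be their sum. It has mean $2\lambda$, and $\varphi(x)+\psi(x')\le h_t(x)+h_t(x')$. \hfill$\square$

\head{Lemma 2} \emph{Let $\mu$ be as in Lemma 1, and put}
\[
\mathsf A(\mu)=\int|x|^2d\mu+4\sum_{t\in\{1,1/2,\dots,2^{-J}\}}t^{-2}\Phi_\mu(4t).
\]
\emph{Suppose that $0<\delta\le1$, $B>0$ and $\mathsf A(\mu)/\delta\le B\le4^J$.}

\emph{(a) There is a set $\G_0$ with $\mu(\G_0)\ge1-\delta$, on which $|x|^2\le B$, such that for all $r\ge0$,}
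\[
\mu\otimes\mu\{(x,x')\in\G_0^2:\ |x\cdot x'|>r\}\le4e^{-r^2/8B}.
\]

\emph{(b) For every vector $u$ there is $\G_1\subset\G_0$ with $\mu(\G_1)\ge1-2\delta$ such that, for $0<\lambda\le1/(32B)$,}
\[
\iint_{\G_1^2}\Big(e^{\lambda((x+u)\cdot(x'+u))^2}-1\Big)d\mu\,d\mu\le e^{C\lambda(|u|^4+B/\delta^2)}-1 .
\]

\head{Proof} (a) Let $\G_0=\{|x|^2+2\sum_tt^{-2}h_t(x)\le B\}$. Markov's inequality gives the bound on its mass. By Lemma 1, $\iint_{\G_0^2}e^{t\,x\cdot x'}\le e^{Bt^2}$ for each $t$ in the sum. All moments
\[
\iint_{\G_0^2}(x\cdot x')^n\,d\mu\,d\mu=\Big|\int_{\G_0}x^{\otimes n}d\mu\Big|^2
\]
are nonnegative, so the same bound holds for $e^{-t\,x\cdot x'}$.

If $2^{1-J}B\le r\le B$, choose $t$ in the sum with $r/4B<t\le r/2B$. The tail is then at most $2e^{Bt^2-tr}\le2e^{-r^2/8B}$. For $r>B$ the tail vanishes. For $r<2^{1-J}B$ we have $r^2/8B\le1/2$, and the claim is trivial.

(b) Integrating the tail gives $\iint_{\G_0^2}(x\cdot x')^2\le32B$ and $\iint_{\G_0^2}(e^{2\lambda(x\cdot x')^2}-1)\le128\lambda B$. The first integral is the squared Frobenius norm of $\int_{\G_0}xx^Td\mu$. Hence $\int_{\G_0}(u\cdot x)^2d\mu\le|u|^2\sqrt{32B}$.

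Let $\G_1$ be the part of $\G_0$ where $(u\cdot x)^2\le|u|^2\sqrt{32B}/\delta$. This removes mass at most $\delta$. On $\G_1^2$ we have
\[
((x+u)\cdot(x'+u))^2\le2(x\cdot x')^2+\zeta,\qquad\zeta=C(|u|^4+B/\delta^2).
\]
The integral in (b) is thus at most $e^{\lambda\zeta}(1+128\lambda B)-1$. \hfill$\square$

\subsection*{The sketched likelihood}
Let $\Gamma_s$ be an $M\times N$ matrix of independent standard Brownian motions, and fix $T>0$. For $0\le s\le4T$ define
\[
W_s^\circ(x)=e^{s|x|^2/2}\Omega(|\Gamma_sx|),\qquad W_s^+(x)=e^{s|x|^2/2}\Omega^+(|\Gamma_sx|),\qquad W_s(x)=\E[W_{4T}^+(x)\mid\Gamma_s].
\]
For $s\le T$, the process $W_s(x)$ is a strictly positive martingale. It is smooth in $(s,\Gamma_s)$ and bounded by $e^{2T|x|^2}$.

\head{Lemma 3} \emph{Let $M\ge4$, and consider vectors $x,x'$ in the ball $T|x|^2\le M/1000$.}

\emph{(a) $\E W_s^\circ(x)=1$ and $1\le\E[W_s^\circ(x)W_s^\circ(x')]\le\exp(s^2(x\cdot x')^2/2M)$.}

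\emph{(b) Both $W_s^+(x)$ and $W_s(x)$ are within $e^{-M}$ of $W_s^\circ(x)$ in $L^2$.}

\emph{(c) Let $\nu$ be a measure on this ball with mass in $[1/2,1]$. If $\iint(e^{8T^2(x\cdot x')^2/M}-1)d\nu\,d\nu\le e^\kappa-1$, then $\E[1/\int W_Td\nu]\le108e^\kappa$.}

\head{Proof} (a) We have $W_s^\circ(x)=\E_\omega\exp(\mathrm i\,\omega\cdot\Gamma_sx+s|x|^2/2)$, which is a martingale with mean one. For independent $\omega,\omega'$, integrating over $\Gamma_s$ gives
\[
\E[W_s^\circ(x)W_s^\circ(x')]=\E\exp\big(-s(\omega\cdot\omega')(x\cdot x')\big).
\]
The variable $\omega\cdot\omega'$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/M)$.

(b) Since $|\Omega|\le1$ and $s|x|^2\le M/250$,
\[
\E(W_s^+-W_s^\circ)^2\le e^{M/250}\,\mathbb P(\chi_M^2>10M)\le e^{-2M}.
\]
For $W_s$, apply this at time $4T$ and take the conditional expectation.

(c) Put $u=\int W_{4T}^+d\nu$. By (a) and (b), $\E u\ge1/3$ and $\E u^2\le4e^\kappa$. H\"older's inequality gives $(\E\sqrt u)^2\ge(\E u)^3/\E u^2$. Now apply (F4) to $\Gamma_T/\sqrt T$ and $\Gamma_{4T}/\sqrt{4T}$. \hfill$\square$

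\subsection*{One round of recentering}
Write $f=X\theta$ and $f_0=X\theta_0$. Then $Y_t=tf_0+\xi_t$, where $\xi$ is a Brownian motion independent of $\theta_0$. Let $\mu_t\propto e^{\ell_t}\pi$ be the posterior given $(Y_s)_{s\le t}$, and let $b_t=\int f\,d\mu_t$. By standard filtering theory \cite{LS}, $I_t=Y_t-\int_0^tb_sds$ is a Brownian motion for the filtration of $Y$, and
\begin{equation}\label{filter}
\log\int e^{\ell_t}d\pi=\int_0^tb_s\cdot dY_s-\frac12\int_0^t|b_s|^2ds .
\end{equation}

It suffices to prove \eqref{main} with $C\varepsilon$ on the right and with $\varepsilon\le1/10$. Put
\[
\eta=\frac\varepsilon J,\qquad\Delta=\frac{C_0DJ}\eta,\qquad B=\frac{33DJ}{\eta\varepsilon},\qquad Q=J\Delta+B .
\]
The absolute constant $C_0\ge1$ is chosen at the end, and the constants $C,c$ below do not depend on it. Taking the constant in Theorem 1 large gives $H\le J$, $V\le2^J$, $B\le4^J$ and $\log(1/\eta)\le CJ$. It also makes
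\begin{equation}\label{small}
\frac QM,\qquad\frac\Delta{\eta M},\qquad\frac{\Delta^2/D+B/\varepsilon^2}{\varepsilon^2M}
\end{equation}
smaller than any prescribed absolute constant.

Set $t_{-J-1}=0$, $t_H=1$ and $T_k=\min(1,2^{k+1})$, so that $T_k/3\le t_k\le T_k$. We treat the final step on machine $i$ as round $H$. Assumption 2 gives $R(v)\le Dv$ for $v\ge1$. Since $1/s_{k-1}=1+2^{1-k}$, we obtain
\begin{equation}\label{risk}
T_k\,\E|f_0-b_{t_{k-1}}|^2\le5D\quad(-J\le k\le H),\qquad\E|b_1-b_{t_{k-1}}|^2\le2^{1-k}D\quad(k\ge0).
\end{equation}
For $k=-J$ the first bound uses $V\le2^J$. For $s\le1$, (F1) gives
\begin{equation}\label{info}
\E\int\Big(\log\frac{d\mu_s}{d\pi}\Big)_+d\mu_s=\E\Big(\log\frac{d\mu_s}{d\pi}(\theta_0)\Big)_+\le1+\frac12\int_0^1\min(V,D/r)\,dr\le CDJ .
\end{equation}

Now fix a round $k$, and write $t=t_k$, $T=T_k$, $a=Xm_k$ and $x=f-a$. Represent the Gaussian matrix of this round as $\Gamma_t/\sqrt t$, with $\Gamma$ independent of $\theta_0$, $Y$, $t$ and the earlier rounds. For $t_{k-1}\le s\le T$ put
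\[
L_s=e^{c_k+\ell_s(\theta)-\ell_s(m_k)},\qquad\bar L_s=\int L_s\,d\pi,
\]
so that $L_s\,d\pi=\bar L_s\,d\mu_s$. The algorithm uses $w=L_tW_t^+(x)$. With the concave function $\chi(u)=u/(1+e^{-\alpha M}u)$, we have $\rho w=\chi(w)$ and $\rho^2w=w\chi'(w)$.

We compare the algorithm with an idealized version, defined on the ball $\Nr=\{T|x|^2\le M/1000\}$:
\[
\tilde w_s=L_sW_s(x)\mathbf 1_\Nr,\qquad Z_s=\frac{\int\chi(\tilde w_s)d\pi}{\bar L_s},\qquad\tilde b_s=a+\frac{\int x\,\tilde w_s\chi'(\tilde w_s)d\pi}{\int\chi(\tilde w_s)d\pi}.
\]
These processes do not depend on $t$. If $\pi(\Nr)=0$, then $Z=0$ and we set $\tilde b=a$.

\head{Lemma 4} \emph{Let $k<H$. On $[s_k,T]$, the process $Z_s$ is a supermartingale for the filtration generated by $Y$, $\Gamma$ and the earlier rounds. Moreover,}
\[
\E\Big[\sqrt{Z_T}\,\exp\Big(\frac18\int_{s_k}^T|\tilde b_s-b_s|^2ds\Big)\Big]\le\sqrt2 .
\]

\head{Proof} The variables $a$ and $c_k$ are known at time $s_k$. We may assume that $\pi(\Nr)>0$, so that $Z>0$. We have
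\[
dL_s=L_s\,x\cdot(dY_s-a\,ds),\qquad d\bar L_s=\bar L_s(b_s-a)\cdot(dY_s-a\,ds).
\]
Let $F_s=\int\chi(\tilde w_s)d\pi$. Since $x$ is bounded on $\Nr$, It\^o's formula can be applied under the integral. It gives
\[
dF_s=F_s(\tilde b_s-a)\cdot(dY_s-a\,ds)+d\Xi_s-dO_s .
\]
Here $\Xi$ is a stochastic integral with respect to $\Gamma$, and $O$ is nondecreasing because $\chi''\le0$. Substitute $dY_s-a\,ds=dI_s+(b_s-a)ds$. In It\^o's formula for the ratio $F_s/\bar L_s$ the other drift terms cancel, leaving
\[
dZ_s=Z_s(\tilde b_s-b_s)\cdot dI_s+(d\Xi_s-dO_s)/\bar L_s .
\]
Thus $Z$ is a supermartingale. Also $Z_T\le Z_{s_k}\exp(U_T-\langle U\rangle_T/2)$, where $U$ is the local martingale part of $\int_{s_k}^\cdot dZ/Z$. Since $I$ and $\Gamma$ have zero covariation, $\langle U\rangle_T\ge\int_{s_k}^T|\tilde b_s-b_s|^2ds$.

The variable in the statement is therefore at most $\sqrt{Z_{s_k}}\exp(U_T/2-\langle U\rangle_T/8)$. The exponential has conditional mean at most one, and $\E Z_{s_k}\le1+e^{-M}\le2$ by Lemma 3. \hfill$\square$

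\medskip
Let $\mathcal E_k$ be the event that
\[
|Xm_j-b_{t_{j-1}}|^2\le2^{-j}\Delta\qquad\text{for all }-J\le j\le k .
\]
The event $\mathcal E_{-J}$ is certain, because $|b_0|^2\le V$. In round $k$ we say that a statement holds \emph{typically} if the probability that $\mathcal E_k$ occurs and the statement fails is at most $C\eta$.

\head{Lemma 5} \emph{The following hold typically.}

\emph{(a) $T|f_0-a|^2\le C\Delta$, $\ \sup_{t_{k-1}\le s\le T}|\log\bar L_s|\le CQ$, and $\log L_t(\theta_0)\le CQ$.}

\emph{(b) There is a set $\G$, depending only on $Y$ and the earlier rounds, on which $T|x|^2\le CQ$ and $\log L_T\le CQ$, such that}
\[
\iint_{\G^2}\big(e^{8T^2(x\cdot x')^2/M}-1\big)d\mu_T\,d\mu_T\le e^\kappa-1,\qquad\kappa=\frac CM\Big(\frac{\Delta^2}{4^{\max(k,0)}}+\frac B{\varepsilon^2}\Big).
\]
\emph{Its mass $\mu_T(\G)$ is at least $1/2$, and at least $1-3\varepsilon$ if $k\ge0$.}

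\head{Proof} (a) The first bound follows from \eqref{risk}, Markov's inequality and $T_k2^{-k}\le2$.

Let $a_r=Xm_j$ on $(t_{j-1},t_j]$ for $j<k$, and let $a_r=a$ on $(t_{k-1},T]$. The recursion for $c_j$ says that, for $s\ge t_{k-1}$,
\[
c_k=\ell_s(m_k)-\int_0^sa_r\cdot dY_r+\frac12\int_0^s|a_r|^2dr .
\]
Together with \eqref{filter}, this gives
\[
\log\bar L_s=\int_0^s(b_r-a_r)\cdot dI_r+\frac12\int_0^s|b_r-a_r|^2dr .
\]
The $j$th interval has length at most $T_j$. On $\mathcal E_k$ we have $|b_r-a_r|^2\le2|b_r-b_{t_{j-1}}|^2+2^{1-j}\Delta$ on this interval. By \eqref{risk}, the integral of $|b_r-b_{t_{j-1}}|^2$ over it has mean at most $5D$. Hence typically $\int_0^T|b_r-a_r|^2dr\le CJ\Delta$.

By the maximal inequality for exponential supermartingales, with probability at least $1-2\eta$ the absolute value of the stochastic integral never exceeds half its quadratic variation plus $\log(1/\eta)$. This proves the second bound. The third follows from \eqref{info}, since $L_t=\bar L_t\,d\mu_t/d\pi$.

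(b) Suppose that $k<0$. By \eqref{risk}, typically $\int T|x|^2d\mu_T\le14\Delta$. The set $\{T|x|^2\le56\Delta\}$ then has mass at least $3/4$, and $T|x\cdot x'|\le56\Delta$ for any two of its points.

Suppose that $k\ge0$, so that $T=1$. Let $\mu$ be the law of $f-b_1$ under $\mu_1$. Observing $\sqrt s f_0$ in fresh standard noise, in addition to $y$, amounts to noise variance $1/(1+s)$. By \eqref{Phi} and Assumption 2,
\[
\E\,\Phi_\mu(\tau)=\frac12\int_0^\tau\Big(R(1)-R\big(\tfrac1{1+s}\big)\Big)ds\le\frac{D\tau^2}4 .
\]
Hence $\E\,\mathsf A(\mu)\le D+16D(J+1)\le33DJ$, and typically $\mathsf A(\mu)\le\varepsilon B$. By \eqref{risk}, typically $|b_1-a|^2\le C2^{-k}\Delta$. Take the set given by Lemma 2(b) with $\delta=\varepsilon$, $u=b_1-a$ and $\lambda=8/M$.

In both cases, remove the points where $\log(d\mu_T/d\pi)>CB$. By \eqref{info}, they typically have mass at most $\varepsilon$. On the remaining set, $\log L_T\le CQ$ by (a). \hfill$\square$

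\medskip\noindent By \eqref{small}, the set $\G$ lies in $\Nr$, and $\tilde w_T\le e^{CQ}\le e^{\alpha M}$ on $\G$.

\head{Lemma 6} \emph{Typically,}
\[
\int(1+|x|)\Big(|\chi(w)-\chi(\tilde w_t)|+|w\chi'(w)-\tilde w_t\chi'(\tilde w_t)|\Big)d\pi\le e^{-cM}\bar L_t .
\]

\head{Proof} The functions $\chi(u)$ and $u\chi'(u)$ are $1$-Lipschitz on $[0,\infty)$, and both are at most $\min(u,e^{\alpha M})$. On $\Nr$ we have $|x|^2\le2^JM$. Lemma 3(b) and Markov's inequality show that typically $\int_\Nr|w-\tilde w_t|d\pi\le2e^{-M}\bar L_t/\eta$. This bounds the integral over $\Nr$.

Outside $\Nr$ we have $\tilde w_t=0$ and $t|x|^2>M/3000$. By Lemma 5(a) and \eqref{small}, we may assume that $|f_0-a|\le|x|/20$ there. Then $|f-f_0|\le1.05|x|$ and $t|f-f_0|^2\ge M/4000$. Call $\theta$ exceptional if $|\Gamma_tx|^2<tM|x|^2/2$, or if
\[
t|f-f_0|^2\ge M/4000\quad\text{and}\quad\xi_t\cdot(f-f_0)>t|f-f_0|^2/10 .
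\]
For fixed $\theta$, these two events have probabilities at most $e^{-M/16}$ and $e^{-M/800000}$. So the exceptional points typically have prior mass at most $2e^{-M/800000}/\eta$.

The linear part of $\log w$ can be written as
\[
c_k+(Y_t-ta)\cdot x=\log L_t(\theta_0)+\tfrac t2|f_0-a|^2+\big(\xi_t+t(f_0-a)\big)\cdot(f-f_0).
\]
At a point outside $\Nr$ that is not exceptional, (F5) gives $\Omega^+(|\Gamma_tx|)\le e^{-t|x|^2/4}$. Hence $\log w\le CQ-t|x|^2/20$ at such a point. Since $2\alpha<1/800000$, it follows that
\[
\int_{\Nr^c}\chi(w)^2d\pi\le e^{CQ-cM}.
\]
Typically $|f_0|^2\le V/\eta$, so Lemma 5(a) gives $\int(1+|x|)^2d\pi\le e^{CQ}$. Now use the Cauchy--Schwarz inequality, the bound $\bar L_t\ge e^{-CQ}$ and \eqref{small}. \hfill$\square$

\subsection*{Proof of Theorem 1}
\emph{The center.} Fix $k<H$. On the set $\G$ of Lemma 5 we have $\chi(\tilde w_T)\ge\tilde w_T/2$, so $Z_T\ge\frac12\int_\G W_T\,d\mu_T$. Apply Lemma 3(c) conditionally on $Y$ and the earlier rounds. By Markov's inequality, typically $Z_T\ge\eta e^{-\kappa}/216$. Lemma 4 then shows that typically
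\[
\int_{s_k}^T|\tilde b_s-b_s|^2ds\le C(\kappa+J).
\]
The time $t$ is independent of this integrand, and it is uniform on an interval of length at least $2^{-|k|}/6$. Hence typically
\[
|\tilde b_t-b_t|^2\le C2^{|k|}(\kappa+J)/\eta .
\]

Since $Z$ is a supermartingale, typically $Z_t\ge\eta Z_T\ge e^{-CQ}$. Lemma 6 compares the numerators and denominators that define $Xm_{k+1}-a$ and $\tilde b_t-a$. As $|\tilde b_t-a|^2\le2^JM$, it gives $|Xm_{k+1}-\tilde b_t|\le1$.

We have $2^{|k|}=2^{-k}4^{\max(k,0)}\le2^{-k}D$. Substituting the value of $\kappa$, we find that typically
\[
|Xm_{k+1}-b_{t_k}|^2\le C2^{-k}\Big(\frac{\Delta^2}{\eta M}+\frac{DJ}\eta\Big)=C2^{-k}\Delta\Big(\frac\Delta{\eta M}+\frac1{C_0}\Big).
\]
Choose $C_0$ large, and then the ratios in \eqref{small} small. The right side is then at most $2^{-k-1}\Delta$. Thus $\mathbb P(\mathcal E_k\setminus\mathcal E_{k+1})\le C\eta$. Summing over at most $2J$ rounds gives $\mathbb P(\mathcal E_H^c)\le C\varepsilon$.

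\emph{The final draw.} Let $k=H$, so that $t=T=1$ and $\mu_1=\pi(\cdot|y)$. Since $4^H\ge D$, \eqref{small} gives $e^\kappa-1\le\varepsilon^2$. The bounds used to construct $\G$, and the bound on $\bar L_1$, involve only $\mu_1$, $m_H$ and $c_H$. They therefore hold on an event of $\mathcal C$ with probability at least $1-C\varepsilon$. We work on this event.

Put $\nu(A)=\int_A\chi(w)d\pi/\bar L_1$. For every $A$,
\[
\Big|\nu(A)-\int_{A\cap\G}W_1^\circ\,d\mu_1\Big|\le\zeta,
\]
where
\[
\zeta=\frac{\int|\chi(w)-\chi(\tilde w_1)|d\pi}{\bar L_1}+\int_{\Nr\setminus\G}W_1d\mu_1+\int_\G|W_1-W_1^\circ|d\mu_1+e^{CQ-\alpha M}.
\]
The last term comes from $0\le u-\chi(u)\le e^{-\alpha M}u^2$ on $\G$. The variable $\zeta$ does not depend on $A$. By Lemmas 3, 5 and 6, the expectation of $\min(1,\zeta)$ over our event is at most $C\varepsilon$.

Lemma 3(a) and Lemma 5(b) give, for every $A$,
\[
\E\Big[\Big(\int_{A\cap\G}(W_1^\circ-1)\,d\mu_1\Big)^2\ \Big|\ \mathcal C\Big]\le e^\kappa-1\le\varepsilon^2 .
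\]
Since $\nu(A)=\nu(\R^p)\pi_i(A)$, we also have
\[
|\pi_i(A)-\mu_1(A)|\le|\nu(A)-\mu_1(A)|+|\nu(\R^p)-1| .
\]
The left side is at most one, and $\mu_1(\G^c)\le3\varepsilon$. Therefore
\[
\sup_A\E\big[\,|\pi_i(A)-\mu_1(A)|\ \big|\ \mathcal C\big]\le8\varepsilon+2\,\E[\min(1,\zeta)\mid\mathcal C].
\]
Taking expectations proves \eqref{main} with $C\varepsilon$, as required. The bound for the average follows from the triangle inequality. Given $\mathcal C$, the final sketches are i.i.d., so the draws are i.i.d.\ with law $\bar\pi=\E[\pi_i|\mathcal C]$. Jensen's inequality and \eqref{main} give the total variation bound. \hfill$\square$

\subsection*{Proofs of the corollaries}
\head{Proof of Corollary 1} Let $\sigma^2\in[v_0,2v_0]$. For $v\ge4v_0$, the difference quotient in Assumption 2 is at most $dv/(v/2)=2d$. For $v\le4v_0$, it is at most the uncentered maximal function at $\sigma^2$ of the measure $dR$ restricted to $[0,4v_0]$. This measure has mass at most $4dv_0$. By the Hardy--Littlewood inequality on the line, its maximal function exceeds $D$ on a set of measure at most $8dv_0/D=\delta v_0$.

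For the last claim, let $v\ge v_0$. Then (F1) and monotonicity give $\mathcal I\ge\frac12\int_0^{1/v}R(1/s)ds\ge R(v)/2v$. \hfill$\square$

\head{Proof of Corollary 2} Let $X_*$ consist of the $n=(J+H+1)M$ rows stored on a machine, with the pilot rows first. Let $\Lambda$ be an $n\times n$ lower triangular matrix with independent entries, independent of the data. The entries below the diagonal are standard normal, and $\Lambda_{jj}$ is the square root of a $\chi^2_{N-j+1}$ variable. All machines share the first $n-M$ rows of $\Lambda$. Use the consecutive blocks of $M$ rows of $\Lambda X_*$ as sketches. The pilot sketches are then the same on all machines.

Let $O$ be an independent uniformly distributed orthogonal $N\times N$ matrix. The pair $(OX,OY)$ has the same law as $(X,Y)$. This transformation preserves $X^TX$ and all $X^TY_t$. It replaces $\Lambda X_*$ by $\Lambda O_*X$, where $O_*$ consists of $n$ rows of $O$. By the Bartlett decomposition, $\Lambda O_*$ has independent standard normal entries, and it is independent of $(X,Y)$.

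Apart from the sketches, the algorithm and the posterior depend on the data only through $X^TX$ and the vectors $X^TY_t$. Hence Theorem 1 gives \eqref{main} for each machine. The triangle inequality gives it for the average. \hfill$\square$

\end{document}
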